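# A QUADRATIC LOWER BOUND FOR EXACT PIECEWISE MONOTONIC APPROXIMATION BY A NONINTEGER POWER OF THE ERRORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the work needed to approximate $n$ data by a sequence with at most $k$ monotonic sections, when the sum of the $p$th powers of the absolute errors is minimized exactly. Arithmetic operations, comparisons and $p$th powers of real numbers have unit cost, and a zero of a monotonic function costs one evaluation of that function. Let the first differences of the data have at most $s-2$ sign changes. We prove that, if $p>1$ is not an integer, $k\ge2$, $k+4\le s\le n$, and $n-k$ is sufficiently large, then finding an optimal first turning point takes $\Omega((n-k)(s-k))$ operations in the worst case. The bound is unconditional, and it holds even if the algorithm may guess real numbers and need only verify its answer. For these exponents, Demetriou's $O(n^2)$ algorithms for $k=2$, and for the errors of the best monotonic approximations to all initial ranges of the data, are therefore optimal up to a constant factor. We also give upper bounds of $O(n\log n+kns)$ for every $p>1$ and $O(n\log^2n+ks\log^4n)$ for integer $p\ge 2$. Thus, for fixed $k\ge2$ and $p>1$, the worst-case work in this model is of order $n^2$ if and only if $p$ is not an integer.

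## 1. INTRODUCTION

Piecewise monotonic approximation smooths data by limiting the number of their turning points. It extends monotonic approximation, for which see Robertson, Wright, and Dykstra [13]. Demetriou and Powell [7] solved the least squares case by dynamic programming, and Demetriou [5] extended the method to sums of strictly convex functions of the errors. He observed that the main cost then lies in the monotonic calculations, and suggested that special procedures might exploit the form of the distance function. We determine how much such procedures can gain for the example given in [5], the $p$th power of the $l_p$-norm.

Let $\varphi\in\mathbb R^n$ be the data. A vector $\mathbf y\in\mathbb R^n$ is *feasible*, written $\mathbf y\in\mathbb Y(k,n)$, if for some integers $1=t_0\le t_1\le\dots\le t_k=n$ it satisfies

$$
(1.1)\qquad
\begin{aligned}
&y_{t_{j-1}}\le y_{t_{j-1}+1}\le\dots\le y_{t_j},&&j\text{ odd},\\
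&y_{t_{j-1}}\ge y_{t_{j-1}+1}\ge\dots\ge y_{t_j},&&j\text{ even}.
\end{aligned}
$$

We fix a real number $p>1$ and put $h(\theta)=|\theta|^p$. A feasible vector is *optimal* if it minimizes

$$
(1.2)\qquad \Phi(\mathbf y)=\sum_{i=1}^n h(\varphi_i-y_i),
$$

and then any integers $t_j$ for which (1.1) holds are called optimal too. We write $\alpha(i,j)$ and $\beta(i,j)$ for the errors of the best increasing and the best decreasing approximation to $\varphi_i,\dots,\varphi_j$, with the value zero for an empty range. The set of data whose first differences have at most $s-2$ sign changes is denoted by $\mathbb D(n,s)$. Constants in order symbols may depend on $p$.

An *operation* is an arithmetic operation on real numbers, a comparison, or an evaluation of $x^p$ for $x>0$. The algorithms of [5] also need the best constant approximation to a range of data, which is the zero of a monotonic function. Therefore, if a function is continuous and monotonic on an interval and can be evaluated in $r$ operations, we allow a zero in that interval to be obtained at cost $r$. An algorithm must be correct whichever zero is supplied. Our lower bound of course remains true without this facility.

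In these units, Algorithm 3 of [5] calculates $\{\alpha(1,t):t=1,\dots,n\}$ in $O(n^2)$ operations. The bound of [5] for the whole problem becomes $O(n^2)$ when $k=2$, and $O(n^2s+ks^2)$ in general. Demetriou [6] later applied binary search to the partitioning of the data, and Chun, Sadakane, Tokuyama, and Yuki [4] studied the analogous $L_p$ problem for curves. Much less work suffices for special distances. For least squares the bound of [7] is $O(ns+ks\log s)$, and when $k=2$ Stout [15] gives $O(n)$ for $p=2$ and $O(n\log n)$ for $p=1$. We know of no published superlinear lower bound for any $1<p<\infty$.

Our main result is that no such saving is possible for any noninteger $p>1$. If $k\ge2$, $k+4\le s\le n$, and $n-k$ is large, then $\Omega((n-k)(s-k))$ operations are needed to find an optimal $t_1$ for data in $\mathbb D(n,s)$. The algorithm knows $h$ and may use any identity that it satisfies. The difficult data are unweighted and, apart from a few values that use up the spare sections, are small perturbations of $0,\dots,0,1,-1,1,\dots,-1,1$.

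The closest earlier argument known to us is that of Shamos and Yuval [14], who showed that evaluating the mean distance between $n$ points in the plane requires of order $n^2$ square roots. Our problem asks only for an integer, so no particular function has to be evaluated. We use instead data at which many answers are tied, in the spirit of Rabin [12]. The use of algebraic degree to bound work is due to Strassen [16], and it was developed for real decision problems by Ben-Or [3] and Lickteig [11]. For irrational $p$ we use transcendence degree, together with a maximal rank argument adapted from Wilkie [17].

Section 2 gives two properties of best approximations and replaces algorithms by certificates. The tied data are constructed in §3, and §4 shows that each tie depends on the data in a complicated way. The lower bound is proved in §5. An algorithm in §6 attains it when $k$ is fixed and $s\ge\log n$. Section 7 discusses the scope of the results, and an appendix treats integer exponents.

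## 2. BEST APPROXIMATIONS AND THEIR CERTIFICATES

This section collects the tools that are used later. The first lemma is a form of Lemma 3 of [5], and the second is a form of the familiar pooling of adjacent violators. We prove them in the forms that we need.

**Lemma 1.** *Let $\mathbf y$ be optimal, let $1<l\le l'<n$, and suppose that $y_{l-1}<y_l=\dots=y_{l'}>y_{l'+1}$. Then $\varphi_{l-1}<\varphi_l=\dots=\varphi_{l'}>\varphi_{l'+1}$. The same is true with the inequalities between components reversed.*

*Proof.* Raising one $y_i$ with $l\le i\le l'$ preserves feasibility, so $\varphi_i\le y_i$ on this range. Moving all these components by the same small amount also preserves feasibility, so $\sum_{i=l}^{l'}h'(\varphi_i-y_i)=0$. Hence $\varphi_i=y_i$ on the range. If $\varphi_{l-1}\ge y_l$, then replacing $y_{l-1}$ by $y_l$ would preserve feasibility and reduce $\Phi$. Thus $\varphi_{l-1}<\varphi_l$. The remaining assertions are symmetric. $\square$

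**Lemma 2.** *Let the range of indices $J$ follow the range $I$ immediately, and let $\mathbf y$ consist of the separate best increasing approximations on $I$ and on $J$. Define*

$$
C(\eta)=\{i\in I:y_i>\eta\}\cup\{i\in J:y_i<\eta\},\qquad
\psi(\eta)=\sum_{i\in C(\eta)}h'(\varphi_i-\eta).
$$

*Then $\psi$ is continuous and nonincreasing, and it has a zero. For any zero $\eta$, the best increasing approximation on $I\cup J$ is $\min(y_i,\eta)$ on $I$ and $\max(y_i,\eta)$ on $J$.*

*Proof.* By the Karush–Kuhn–Tucker conditions, an increasing vector is best on a range if and only if the partial sums of the numbers $h'(\varphi_i-y_i)$ are nonnegative, and vanish at the end of the range and wherever $y_i<y_{i+1}$.

Hence, for each maximal range $B$ of equal components in $I$ or in $J$, the decreasing function $\psi_B(\eta)=\sum_{i\in B}h'(\varphi_i-\eta)$ vanishes at their common value. It follows that

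$$
\psi=\sum_{B\subset I}\max(0,\psi_B)+\sum_{B\subset J}\min(0,\psi_B),
$$

which proves the assertions about $\psi$.

The new vector is increasing, and it differs from $\mathbf y$ only on the range $C=C(\eta)$, where it is constant. Since $\psi(\eta)=0$, its partial sums are unchanged outside $C$, and they vanish just before $C$ and at the end of $C$. On $C\cap I$ the terms have increased, so the partial sums remain nonnegative. On $C\cap J$ the terms have decreased, so the sums from any index there to the end of $C$ remain nonpositive, which again makes the partial sums nonnegative. Thus the conditions hold. $\square$

In particular, if the approximations on $I$ and $J$ are constants $\eta'>\eta''$, then the approximation on $I\cup J$ is a constant strictly between them. We refer to this case as *pooling*.

A *system of size $T$* is a list of at most $T$ conditions on $w=(\varphi,z)\in\mathbb R^n\times\mathbb R^T$, each of one of the forms

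$$
(2.1)\qquad Q(w)=0,\qquad Q(w)>0,\qquad (w_i>0\ \text{ and }\ w_j=w_i^p),
$$

where $Q$ is any real polynomial of degree at most two. The system *accepts* $\varphi$ if its conditions hold for some $z$.

A *certificate scheme of size $T$* for $(n,k,s)$ is a countable family of systems of size $T$, each labelled by an integer, with two properties. Every $\varphi\in\mathbb D(n,s)$ is accepted by some system. Whenever a system accepts $\varphi\in\mathbb D(n,s)$, its label is an optimal $t_1$ for $\varphi$.

An algorithm that finds an optimal $t_1$ in at most $T$ operations provides a scheme of size $O(T)$. We record each possible run, with a variable for every intermediate result and conditions (2.1) for every operation and the outcome of every comparison. A zero of a function is recorded as a new variable, followed by an evaluation that gives zero. The label is the output of the run.

The same reasoning applies if the algorithm takes integer parts, since there are still only countably many records. It also applies if the algorithm guesses real numbers, provided that some guess leads to an answer and no guess leads to a wrong one. Therefore it suffices to bound the size of certificate schemes.

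## 3. DATA WITH MANY OPTIMAL TURNING POINTS

This section constructs data for which $m$ values of $t_1$ are optimal simultaneously. Let $k,m,N\ge2$ and $n=N+2m+k-2$. We consider

$$
(3.1)\qquad \varphi=(a_1,\dots,a_N,\ c_1,b_1,c_2,\dots,b_{m-1},c_m,\ -4m,4m,-4m,\dots).
$$

The last $k-1$ entries form the *tail*, and the others form the *body*.

For $0\le t\le m-1$, let $X_t$ be the initial range $(a_1,\dots,a_N,c_1,b_1,\dots,c_t,b_t)$. Let $\eta_t$ be the best constant approximation to $X_t$, and let $A_t$ be its error. Put $\mu_t=(c_t+b_t)/2$ and $\nu_t=(b_t+c_{t+1})/2$. For a number $0<\delta<\frac12$, we impose the open conditions

$$
(3.2)\qquad
\begin{gathered}
|a_i|<\delta,\qquad |c_t-1|<\delta,\qquad |b_t+1|<\delta,\\
a_1>\dots>a_N>0>\eta_1,\qquad \mu_1>\dots>\mu_{m-1},\qquad \nu_1>\dots>\nu_{m-1}.
\end{gathered}
$$

Such data belong to $\mathbb D(n,2m+k)$.

By pooling, the best increasing approximation to $X_0$ is the constant $\eta_0>0$, and the one to $(c_t,b_t)$ is the constant $\mu_t$. Since $\eta_1<0$ lies between $\eta_0$ and $\mu_1$, we have $\mu_1<\eta_0$. Since the $\mu_t$ decrease, repeated pooling shows that the best increasing approximation to $X_t$ is the constant $\eta_t$, with $\mu_t<\eta_t<\eta_{t-1}$. In particular, for $t\ge1$ the number $\eta_t$ is greater than every $b_j$ and less than every $a_i$ and $c_j$.

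We define

$$
(3.3)\qquad F_t=A_{t-1}+2^{1-p}\sum_{j=t}^{m-1}(c_{j+1}-b_j)^p,\qquad 1\le t\le m.
$$

**Lemma 3.** *If $\delta$ is sufficiently small and (3.2) holds, then the optimal values of $t_1$ are the positions of those $c_j$ for which $F_j=\min_tF_t$.*

*Proof.* Consider the vector that equals $\eta_{t-1}$ on $X_{t-1}$, equals $\nu_j$ on each pair $(b_j,c_{j+1})$ with $j\ge t$, and interpolates $c_t$ and the tail. It is feasible with $t_1$ at $c_t$, and its error is $F_t$. No vector that increases up to $c_t$ and decreases on the rest of the body has a smaller error, as we see by treating $X_{t-1}$ and these pairs separately.

As $\delta\to0$, every $F_t$ tends to $2(m-1)$. Hence, for small $\delta$, an optimal $\mathbf y$ has $\Phi(\mathbf y)<2m$, and so $|y_i-\varphi_i|<2m$ for all $i$. Its last $k-1$ differences therefore have the signs $-,+,-,\dots$, and they must belong to sections $2,3,\dots,k$, respectively. Thus $t_1$ lies in the body, and $\mathbf y$ decreases from $t_1$ to the first entry of the tail.

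Let $[l,l']$ be the maximal range containing $t_1$ on which $\mathbf y$ is constant. If $l=1$, then $\mathbf y$ decreases on the whole body. The pairs $(a_N,c_1)$ and $(b_j,c_{j+1})$ then give a lower bound on $\Phi(\mathbf y)$ that tends to $2^{1-p}+2(m-1)$, which contradicts optimality for small $\delta$. Therefore $l>1$, and Lemma 1 shows that $l=l'=t_1$ is the position of some $c_j$. The first paragraph completes the proof. $\square$

We fix such a $\delta$ and set $c_1=1$. From (3.3) we have

$$
(3.4)\qquad F_{t+1}-F_t=A_t-A_{t-1}-2^{1-p}(c_{t+1}-b_t)^p.
$$

Hence all the $F_t$ are equal if and only if

$$
(3.5)\qquad c_{t+1}=b_t+\bigl[2^{p-1}(A_t-A_{t-1})\bigr]^{1/p},\qquad 1\le t\le m-1.
$$

The right-hand side depends only on $X_t$. Thus (3.5) determines $\mathbf v=(c_2,\dots,c_m)$ recursively from the $a_i$ and $\mathbf b=(b_1,\dots,b_{m-1})$. We denote the result by $\mathbf v^*(\mathbf b)$. Its component $c_{t+1}$ does not depend on $b_{t+1},\dots,b_{m-1}$.

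**Lemma 4.** *There are numbers $a_1,\dots,a_N$ and a nonempty open box $U\subset\mathbb R^{m-1}$ such that, for $\mathbf b\in U$ and $\mathbf v=\mathbf v^*(\mathbf b)$, the conditions (3.2) hold and the entries of the body are distinct. The map $\mathbf v^*$ is analytic on $U$.*

*Proof.* Approximating $X_{t-1}$ and $(c_t,b_t)$ by separate constants gives

$$
(3.6)\qquad A_t-A_{t-1}\ge 2^{1-p}|c_t-b_t|^p,
$$

with equality only if $\eta_{t-1}=\mu_t$. Hence (3.5) is well defined, and its solution is continuous in the $a_i$ and $\mathbf b$.

First take all $a_i=0$ and $b_t=-1-t\varepsilon$, where $\varepsilon\downarrow0$. Suppose that $c_j=1+O(\varepsilon^2)$ for $j\le t$. Then

$$
A_t=2^{1-p}\sum_{j=1}^t(c_j-b_j)^p+O(\varepsilon^2),
$$

the lower bound coming from (3.6) and the upper bound from the constant approximation zero. The corresponding formula holds for $A_{t-1}$, so (3.5) gives $c_{t+1}=c_t+O(\varepsilon^2)$. By induction, both $\mu_t$ and $\nu_t$ equal $-t\varepsilon/2+O(\varepsilon^2)$. Also $\eta_1<0$, because $|b_1|>c_1$.

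For a small fixed $\varepsilon$, therefore, all of (3.2) holds except $a_1>\dots>a_N>0$. By continuity we can meet this condition too with small $a_i$, and let $\mathbf b$ vary in a small box.

Now $\mu_t<\eta_{t-1}$, so (3.6) is strict and $c_{t+1}>c_t$. The numbers $b_t=2\mu_t-c_t$ then decrease strictly, so the entries of the body are distinct. Finally, $A_0$ is a constant, and for $t\ge1$ the number $\eta_t$ differs from every entry of $X_t$. The implicit function theorem gives the analyticity of $\eta_t$, $A_t$ and $\mathbf v^*$. $\square$

From now on the $a_i$ are fixed, and we write the data as $\varphi(\mathbf b,\mathbf v)$. The $F_t$ are analytic near the graph of $\mathbf v^*$, for the reason just given.

Suppose that $s\ge2m+k$ and that a system of a certificate scheme accepts a point of this graph. By Lemma 3 its label is the position of some $c_j$, and all nearby data $\varphi(\mathbf b,\mathbf v)$ that it accepts satisfy

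$$
(3.7)\qquad g_t(\mathbf b,\mathbf v):=F_t-F_j\ge0,\qquad t\ne j.
$$

These $m-1$ functions vanish together exactly on the graph. Their Jacobian matrix with respect to $\mathbf v$ is nonsingular, because that of the differences (3.4) is triangular with a nonzero diagonal. Thus, for fixed $\mathbf b$, the system accepts the corner of a curvilinear orthant and accepts no nearby point outside the orthant.

## 4. THE DEPENDENCE OF A TIE ON ONE DATUM

This section studies $c_{t+1}$ in (3.5) as a function of $b_t$ alone. We fix $t$ and $b_1,\dots,b_{t-1}$, and we abbreviate $b_t,\eta_t,A_t,c_{t+1}$ to $b,\eta,A,c$. The other entries of $X_t$ are distinct constants $x_1,\dots,x_r$, where

$$
(4.1)\qquad r=r_t=N+2t-1\ge3.
$$

With $\sigma_i=\operatorname{sign}(x_i-\eta)$, the optimality of $\eta$ gives

$$
(4.2)\qquad (\eta-b)^{p-1}=G(\eta):=\sum_{i=1}^r\sigma_i|x_i-\eta|^{p-1}.
$$

Since $dG/d\eta<0$, differentiation gives $d\eta/db>0$, so either $b$ or $\eta$ may be taken as the independent variable. Denoting derivatives with respect to $b$ by primes, we also have

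$$
(4.3)\qquad A-A_{t-1}=2^{1-p}(c-b)^p,\qquad A'=-p(\eta-b)^{p-1},
$$

where $A_{t-1}$ is constant. The fields in the next two lemmas are fields of germs of meromorphic functions.

**Lemma 5.** *Let $p=P/q$ in lowest terms, with $q\ge2$. Then the algebraic function $c$ has degree at least $2^r/(2rP^3)$ over $\mathbb C(b)$.*

*Proof.* Put $e=P-q$ and $K=\mathbb C(b,c)$. By (4.3), $A$ has degree at most $q$ over $K$. The field $K(A)$ is algebraic over $\mathbb C(b)$, so it is closed under differentiation. It therefore contains $(\eta-b)^e=(-A'/p)^q$. Hence

$$
(4.4)\qquad [\mathbb C(b,\eta):\mathbb C(b)]\le qe\,[K:\mathbb C(b)].
$$

Now regard $b$ as a function of $\eta$. The equation $(\eta-b)^e=G(\eta)^q$ shows that $b$ is integral over $\mathbb C[\eta]$. Its minimal polynomial $\Pi(\xi,\eta)$ is therefore an irreducible polynomial in two variables, monic in $\xi$, and the left-hand side of (4.4) is its degree in $\eta$. For large real $\eta$ we write

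$$
\Pi(\xi,\eta)=\prod_j(\xi-\xi_j(\eta)),
$$

where the $\xi_j$ are the branches of $b$.

Analytic continuation around $x_i$ multiplies the $i$th term of $G$ by a primitive $q$th root of unity and leaves the other terms unchanged. Thus, for every $r$-tuple $\zeta$ of $q$th roots of unity, $G$ can be continued to large real $\eta$ so as to become

$$
G_\zeta(\eta)=\sum_{i=1}^r\zeta_i\omega_i(\eta-x_i)^{e/q},
$$

where the $\omega_i$ are fixed numbers of modulus one. We choose the path to avoid the finitely many singular points of $b$. Then $b$ becomes a branch $\xi_j$ that satisfies $(\eta-\xi_j)^e=G_\zeta^q$.

The functions $(\eta-x_i)^{e/q}$ have different branch points, so they are linearly independent and the $G_\zeta$ are distinct. It follows that each branch $\xi_j$ arises from at most $q$ tuples.

Let $S_\zeta=\sum_i\zeta_i\omega_i$. As $\eta\to\infty$ we have $|\eta-\xi_j|/\eta\to|S_\zeta|^{q/e}$. Hence, if $|S_\zeta|>1$, then $|\xi_j|$ is eventually at least a positive multiple of $\eta$. The mean of $|S_\zeta|^2$ over all tuples is $r$, and its maximum is at most $r^2$. So $|S_\zeta|>1$ for a fraction of the tuples that is at least $(r-1)/r^2\ge1/(2r)$. Therefore at least $D=q^{r-1}/(2r)$ branches grow at least linearly.

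Every branch has a finite or infinite limit as $\eta\to\infty$. For a number $\xi$ different from the finite limits, $|\Pi(\xi,\eta)|$ is eventually at least a positive multiple of $\eta^D$. Thus the degree of $\Pi$ in $\eta$ is at least $D$. By (4.4), the degree of $c$ is at least $q^r/(2rq^2e)\ge2^r/(2rP^3)$. $\square$

**Lemma 6.** *If $p$ is irrational, then the $r-1$ functions $b,c,c',\dots,c^{(r-3)}$ are algebraically independent over $\mathbb R$.*

*Proof.* Let $K=\mathbb R(b,c,c',c'',\dots)$. By (4.3), the logarithmic derivative of $A-A_{t-1}$ lies in $K$, and that of $\eta-b$ lies in $K(A)$. Hence $K(A,\eta)$ is closed under $d/db$, and so under $d/d\eta$. It contains $G=-A'/p$, and therefore it contains

$$
\frac{d^jG}{d\eta^j}=(p-1)\cdots(p-j)\sum_{i=1}^r\frac{\sigma_i|x_i-\eta|^{p-1}}{(\eta-x_i)^j},\qquad 0\le j\le r-1.
$$

Solving this Vandermonde system, we find that it contains each $|x_i-\eta|^{p-1}$.

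These $r$ functions are algebraically independent over $\mathbb C(\eta)$. Indeed, continuation around $x_i$ fixes $\mathbb C(\eta)$, fixes all the functions but the $i$th, and multiplies the $i$th by a number that is not a root of unity. Distinct monomials in the functions are thus simultaneous eigenvectors with distinct systems of eigenvalues, so they are linearly independent.

It follows that $K(A,\eta)$ has transcendence degree at least $r+1$ over $\mathbb R$, and $K$ has transcendence degree at least $r-1$. Suppose that some $c^{(j)}$ with $0\le j\le r-3$ were algebraic over $\mathbb R(b,c,\dots,c^{(j-1)})$. Differentiation of its minimal equation would show that all higher derivatives are algebraic over this field too. Then $K$ would have transcendence degree at most $r-2$, which is a contradiction. $\square$

## 5. THE LOWER BOUND

We now show that the contributions of the $m-1$ ties accumulate, and that a system with the property (3.7) has to pay for all of them. In Lemmas 7 and 8 we assume that a certificate scheme of size $T$ is given for $(n,k,s)$, where $n=N+2m+k-2$ and $s\ge 2m+k$. By (4.1),

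$$
(5.1)\qquad \sum_{t=1}^{m-1}r_t=(m-1)(N+m-1).
$$

For rational $p$ we use the following case of quantifier elimination (Basu, Pollack, and Roy [2, Theorem 14.16]). Let a subset of $\mathbb R$ be defined by a formula with a single block of $u\ge1$ existential quantifiers, whose polynomials have degree at most two and coefficients in a field $L\subset\mathbb R$. Then it is also defined by a quantifier-free formula whose polynomials have coefficients in $L$ and degree at most $2^{O(u)}$.

**Lemma 7.** *If $p$ is rational and not an integer, then*

$$
(5.2)\qquad T\ge\kappa_1(m-1)(N+m-1)-\kappa_2m,
$$

*where $\kappa_1,\kappa_2>0$ depend only on $p$.*

*Proof.* A power condition in (2.1) says that $w_i=\theta^q$ and $w_j=\theta^P$ for some $\theta>0$. By introducing variables for the successive powers of $\theta$, we may assume that all conditions are quadratic and that the size is $O(T)$.

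The $a_i$ and the coefficients of all the systems generate a countable field $L_0$. We choose $\mathbf b\in U$ with components algebraically independent over $L_0$. We put $L=L_0(\mathbf b)$ and $\mathbf v^*=\mathbf v^*(\mathbf b)=(c_2,\dots,c_m)$. These numbers are algebraic over $L$, and we first prove that

$$
(5.3)\qquad [L(\mathbf v^*):L]\ge\prod_{t=1}^{m-1}\frac{2^{r_t}}{2r_tP^3}.
$$

Fix $t$, and let $E$ be the field of real numbers that are algebraic over $L_0(b_j:j\ne t)$. It contains the constants $x_i$ and $A_{t-1}$ of §4, but not $b_t$. The function $c(\cdot)$ of §4 is semialgebraic over $E$.

Let $c_{t+1}=c(b_t)$ have degree $D$ over $E(b_t)$. Then $W(b_t,c(b_t))=0$ for some nonzero polynomial $W$ over $E$ of degree $D$ in its second variable. The set $\{b:W(b,c(b))=0\}$ is a finite union of points of $E$ and intervals whose finite ends are in $E$. It therefore contains a neighborhood of $b_t$, and Lemma 5 gives $D\ge2^{r_t}/(2r_tP^3)$. Since $L(c_2,\dots,c_t)\subset E(b_t)$, the degree of $c_{t+1}$ over the smaller field is at least $D$. Multiplying these degrees gives (5.3).

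Now take a system that accepts $\varphi(\mathbf b,\mathbf v^*)$. Keep $\mathbf b$ fixed, and let the $g_t$ be as in (3.7). The linear forms

$$
\ell=\sum_{t\neq j}\lambda_t\,dg_t(\mathbf v^*),\qquad \lambda_t>0,
$$

make up a nonempty open set. We choose one that has rational coefficients and takes distinct values at the distinct conjugates of $\mathbf v^*$ over $L$. This is possible because only finitely many proper subspaces have to be avoided. Then $\ell(\mathbf v^*)$ has degree $[L(\mathbf v^*):L]$ over $L$.

The $g_t$ are local coordinates at $\mathbf v^*$, and

$$
\ell(\mathbf v)-\ell(\mathbf v^*)=\sum\lambda_tg_t+O\Bigl(\sum g_t^2\Bigr)\qquad\text{as }\mathbf v\to\mathbf v^*.
$$

Hence, by (3.7), there is an open box $V$ with rational corners, containing $\mathbf v^*$, such that $\ell(\mathbf v^*)$ is the least element of

$$
\Lambda=\{\ell(\mathbf v):\mathbf v\in V\text{ and the system accepts }\varphi(\mathbf b,\mathbf v)\}.
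$$

This set is defined over $L$ by quadratic conditions and $O(T+m)$ existential quantifiers. A boundary point of $\Lambda$ must be a zero of one of the nonzero polynomials in any quantifier-free description of $\Lambda$. Therefore $[L(\mathbf v^*):L]\le2^{O(T+m)}$.

We compare this bound with (5.3) and take logarithms. Since $\log_2(2rP^3)\le r/2+O(1)$, equation (5.1) gives (5.2). $\square$

For irrational $p$ we use three properties of the sets and functions that are definable, with parameters, in the real field with exponentiation (Wilkie [17], van den Dries [8], van den Dries and Miller [9]). A definable set with empty interior is nowhere dense. A definable family of nonempty sets has a definable selection. A definable function on a nonempty open set is analytic on some nonempty open subset.

**Lemma 8.** *If $p$ is irrational, then $T\ge\frac12(m-1)(N+m-4)$.*

*Proof.* For each system, the set of $\mathbf b\in U$ such that it accepts $\varphi(\mathbf b,\mathbf v^*(\mathbf b))$ is definable. Countably many such sets cover $U$, so by Baire's theorem one has an interior point. Hence there are a system, an open box $U'\subset U$, and an analytic map $z(\mathbf b)$ such that

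$$
w(\mathbf b)=(\mathbf b,\mathbf v^*(\mathbf b),z(\mathbf b))
$$

satisfies the system for all $\mathbf b\in U'$. Here the fixed entries of (3.1) are treated as constants.

Let $R$ be the real algebra of functions of $w=(\mathbf b,\mathbf v,z)$ generated by the coordinates, together with $w_i^p$ and $w_i^{-1}$ for every coordinate that is raised to the power $p$ in the system. These functions are analytic where the latter coordinates are positive, and $R$ is closed under partial differentiation. Let $E$ be the field generated by the functions $f(w(\mathbf b))$ with $f\in R$. Counting generators gives

$$
(5.4)\qquad \operatorname{trdeg}_{\mathbb R}E\le2(m-1)+2T.
$$

We shall prove that $E$ contains all partial derivatives of $\mathbf v^*$, of every order.

Let $\mathcal I=\{f\in R:f(w(\mathbf b))\equiv0\}$. Choose $f_1,\dots,f_u\in\mathcal I$ whose gradients are independent at some point $w^0=w(\mathbf b^0)$, with $u$ as large as possible. Near $w^0$ their common zeros form a connected analytic manifold $M$, which contains the nearby points $w(\mathbf b)$. Cramer's rule provides vector fields $V_i$, with coefficients in $R$, that annihilate $f_1,\dots,f_u$ and form a basis of the tangent spaces of $M$ near $w^0$.

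If $f\in\mathcal I$, then the maximality of $u$ makes its gradient a combination of those of $f_1,\dots,f_u$ at each $w(\mathbf b)$ near $w^0$. Hence $V_if$ vanishes at these points, and by analyticity $V_if\in\mathcal I$. Repeating this argument, we see that all derivatives of $f$ along $M$ vanish at $w^0$. Thus every element of $\mathcal I$ vanishes on $M$.

The equations of the system belong to $\mathcal I$, and its inequalities are strict. After shrinking $M$, therefore, every point of $M$ satisfies the system. By (3.7), each $g_t$ is nonnegative on $M$ and zero at the points $w(\mathbf b)$, so its differential along $M$ vanishes at these points. There the projection $w\mapsto(\mathbf b,\mathbf v)$ maps the tangent space of $M$ into that of the graph of $\mathbf v^*$, which has dimension $m-1$.

Consider the matrix obtained by applying the $V_i$ to the coordinates of $\mathbf b$ and $\mathbf v$. We have just shown that its minors of order $m$ belong to $\mathcal I$, so they vanish throughout $M$. On the other hand, $db_1,\dots,db_{m-1}$ are independent on $M$ near $w^0$, because $M$ contains the points $w(\mathbf b)$. Hence $\mathbf v$ is a function of $\mathbf b$ on $M$ near $w^0$, and this function must be $\mathbf v^*$.

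We can now combine the $V_i$ into tangent fields $D_1,\dots,D_{m-1}$ with $D_ib_l=\delta_{il}$. Their coefficients are quotients of elements of $R$ whose denominators are nonzero at $w^0$. On $M$, applying these fields repeatedly to $\mathbf v$ gives the corresponding partial derivatives of $\mathbf v^*(\mathbf b)$. Restriction to the points $w(\mathbf b)$ shows that these derivatives lie in $E$, as was claimed.

In particular, $E$ contains the $m-1$ groups of functions

$$
(5.5)\qquad b_t,\quad c_{t+1},\quad \frac{\partial c_{t+1}}{\partial b_t},\quad\dots,\quad\frac{\partial^{\,r_t-3}c_{t+1}}{\partial b_t^{\,r_t-3}},\qquad 1\le t\le m-1.
$$

We show by induction on $t$ that the first $t$ groups are algebraically independent. Write a relation among them as a polynomial in the $t$th group. Its coefficients are polynomials in the earlier groups, so they depend only on $b_1,\dots,b_{t-1}$. By Lemma 6 they vanish for every value of these variables, and by the inductive hypothesis they are zero polynomials.

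Therefore $\operatorname{trdeg}_{\mathbb R}E\ge\sum_t(r_t-1)=(m-1)(N+m-2)$. The lemma follows from (5.4). $\square$

**Theorem 1.** *Let $p>1$ be a real number that is not an integer. There are constants $\kappa>0$ and $n_0$, depending only on $p$, with the following property. If $k\ge2$, $k+4\le s\le n$, and $n-k\ge n_0$, then every certificate scheme for $(n,k,s)$ has size at least*

$$
(5.6)\qquad \kappa\,(n-k)(s-k).
$$

*Hence every algorithm that finds an optimal $t_1$ for all data in $\mathbb D(n,s)$ requires $\Omega((n-k)(s-k))$ of the operations of §1 in the worst case.*

*Proof.* Take $m=\lfloor(s-k)/2\rfloor$ and $N=n-2m-k+2$. Then $m,N\ge2$ and $2m+k\le s$. By Lemmas 7 and 8, an inequality of the form (5.2) holds for every noninteger $p$. Further,

$$
m-1\ge\frac{s-k}5,\qquad N+m-1>\frac{n-k}2,\qquad m\le2(m-1).
$$

Thus $T\ge(m-1)[\kappa_1(n-k)/2-2\kappa_2]$. This gives (5.6) with $\kappa=\kappa_1/20$ whenever $n-k\ge8\kappa_2/\kappa_1$. $\square$

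An optimal $t_1$ can be read from an optimal $\mathbf y$ by $O(n)$ comparisons. So the same bound, less $O(n)$, applies to calculating $\mathbf y$. The theorem also settles the cost of the inner calculation of [5].

**Corollary 1.** *If $p>1$ is not an integer, then calculating $\{\alpha(1,t):t=1,\dots,n\}$ exactly requires $\Omega(n^2)$ of the operations of §1 in the worst case. As functions of $n$, the costs of Algorithm 3 of [5], and of Algorithm 2 of [5] for $k=2$, are optimal up to constant factors.*

*Proof.* Applying the calculation to the data and to the reversed data gives all $\alpha(1,t)$ and $\beta(t,n)$. A value of $t$ that minimizes their sum is an optimal $t_1$ for $k=2$ (Demetriou [5, Theorem 1]). Our Theorem 1 with $s=n$ gives the lower bounds. Algorithm 3 of [5] makes $O(n)$ calculations of a best constant or its error, each costing $O(n)$. For $k=2$, Algorithm 2 of [5] calls it a bounded number of times. $\square$

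## 6. AN ALGORITHM THAT ATTAINS THE BOUND FOR FIXED $k$

This section shows that Theorem 1 has the right dependence on $n$ and $s$ when $k$ is fixed and $s\ge\log n$, and that integer exponents have to be excluded from it. The ingredients are standard. We combine the recurrence of [5, 7] with the matrix searching of Aggarwal, Klawe, Moran, Shor, and Wilber [1], which Hardwick and Stout [10] used for a related isotonic problem.

Let $\mathcal E$ consist of $0$, $n$, and the last index of each range of equal data that forms an interior local extremum. Then $|\mathcal E|\le s$ for $\varphi\in\mathbb D(n,s)$.

Any concatenation of $k$ alternately increasing and decreasing pieces is feasible, even if some pieces are empty. Conversely, by Lemma 1, an optimal vector can be cut into such pieces at elements of $\mathcal E$. Therefore the least value of (1.2) is $\gamma(k,n)$, where, for $t\in\mathcal E$,

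$$
(6.1)\qquad \gamma(1,t)=\alpha(1,t),\qquad
\gamma(j,t)=\min_{r\in\mathcal E,\ r\le t}\,[\gamma(j-1,r)+d_j(r+1,t)].
$$

Here $d_j=\alpha$ for odd $j$ and $d_j=\beta$ for even $j$.

For $r\le r'\le t\le t'$ we have the inequality that underlies Lemma 4 of [5],

$$
(6.2)\qquad d_j(r+1,t)+d_j(r'+1,t')\le d_j(r+1,t')+d_j(r'+1,t).
$$

To prove it for $\alpha$, let $\mathbf y$ and $\mathbf z$ be best on $(r,t']$ and $(r',t]$, respectively. On $(r,t]$ use $\mathbf y$ followed by $\max(\mathbf y,\mathbf z)$. On $(r',t']$ use $\min(\mathbf y,\mathbf z)$ followed by $\mathbf y$. Both vectors increase, and the total error is unchanged. The case of $\beta$ follows by changing signs.

Let $\Gamma(t,r)$ be the expression in brackets in (6.1), with the value $+\infty$ when $r>t$. If $t<t'$, $r<r'$, and $\Gamma(t,r')<\Gamma(t,r)$, then $r'\le t$, and (6.2) gives $\Gamma(t',r')<\Gamma(t',r)$. Thus $\Gamma$ is totally monotone. The method of [1] finds all its row minima with $O(s)$ evaluations of entries and $O(s)$ further operations.

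We call a range *dyadic* if it has the form $(i2^l,(i+1)2^l]$ and lies in $[1,n]$.

**Algorithm 1** (Best piecewise monotonic approximation).

*Step 0.* Form $\mathcal E$.

*Step 1.* In order of length, calculate and store the best increasing and decreasing approximations on all dyadic ranges, by applying Lemma 2 to the two halves of each range.

*Step 2.* Calculate $\gamma(1,t)$ for $t\in\mathcal E$. For $j=2,\dots,k$, calculate (6.1) by matrix searching, and store the minimizing values of $r$. Obtain each required $d_j(r+1,t)$ by dividing $(r,t]$ into maximal dyadic ranges and joining their approximations by Lemma 2.

*Step 3.* Trace the cuts backwards from $\gamma(k,n)$, and form the $k$ pieces as in Step 2. $\square$

**Theorem 2.** *For every $p>1$ and $\varphi\in\mathbb D(n,s)$, Algorithm 1 finds an optimal approximation in $O(n\log n+kns)$ of the operations of §1. If $p$ is an integer, it can be implemented in $O(n\log^2n+ks\log^4n)$ operations, and then zeros are required only of polynomials of degree at most $p-1$.*

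*Proof.* Correctness has been shown above. An application of Lemma 2 costs $O(|I|+|J|)$, so Step 1 costs $O(n\log n)$.

The maximal dyadic parts of a range form two consecutive groups. Their lengths are strictly increasing powers of two in the first group and strictly decreasing powers of two in the second. We join each group starting from its shortest part, and then join the two results. The cost is a geometric sum, proportional to the length of the range. Hence Step 2 costs $O(kns)$ and Step 3 costs $O(n+k)$. The implementation for integer $p$ is given in the Appendix. $\square$

## 7. CONCLUDING REMARKS

Let $k\ge2$ be fixed and let $n$ be large. For noninteger $p>1$ and $\log n\le s\le n$, Theorems 1 and 2 show that the worst-case work on $\mathbb D(n,s)$ is $\Theta(ns)$. On unrestricted data it is therefore $\Theta(n^2)$, whereas it is $O(n\log^4n)$ for integer $p\ge2$. For $k=1$, Step 1 and one sequence of joins solve the problem in $O(n\log n)$ operations for every $p>1$. Thus the quadratic cost needs both a noninteger exponent and a turning point whose position is free. When $k$ grows with $k\le s/2$, a factor of order $k$ remains between our two bounds.

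Exact ties are convenient in the proof, but for rational $p$ the difficulty also occurs without them. Suppose that a finite family of correctly labelled systems accepts all data in $\mathbb D(n,s)$ whose optimal $t_1$ is unique. Then one system, labelled by the position of $c_1$, accepts points $\mathbf v$ arbitrarily close to $\mathbf v^*$. The number $\ell(\mathbf v^*)$ is the infimum of $\Lambda$, so it is still a boundary point, and Lemma 7 remains valid.

The lower bound concerns exact solutions and the operations specified in §§1 and 2. We make no claim about approximation to a prescribed accuracy, data of bounded bit length, randomized algorithms that may err, or machines with further transcendental functions.

## APPENDIX. THE MONOTONIC CALCULATIONS FOR AN INTEGER EXPONENT

This appendix completes the proof of Theorem 2. Let $p\ge2$ be an integer. The function $\psi$ of Lemma 2 is then a polynomial of degree at most $p-1$ between consecutive values of the data and of the components $y_i$. In Step 1 we sort these values, locate a zero of $\psi$ between two of them by bisection, and solve one polynomial equation. This costs $O(n\log^2n)$ altogether.

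For each dyadic range $J$ we store its best increasing approximation $\mathbf y^J$ and the partial sums of its errors. We also store its data in sorted order, with the partial sums of their powers $0,1,\dots,p$. Finally, we sort all the data and all the stored components into one list $Z$, of length $O(n\log n)$. These preparations also cost $O(n\log^2n)$.

For any range and any $\eta$, the sums of $h(\varphi_i-\eta)$ and of $h'(\varphi_i-\eta)$ can now be found in $O(\log^2n)$ operations. We make one binary search in each dyadic part and use the binomial theorem. The same calculation gives the coefficients of these sums as polynomials in $\eta$, valid until $\eta$ crosses a data value.

During the joins of Step 2, we represent the current approximation on each dyadic part $J$ by two numbers $l_J\le u_J$, its components being

$$
\min(\max(y^J_i,l_J),u_J).
$$

Lemma 2 preserves this form, because it replaces both numbers by their minima with $\eta$, or both by their maxima with $\eta$.

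The set $C(\eta)$ is a single range, and it is found by binary searches in the $O(\log n)$ parts. So an evaluation of $\psi$ costs $O(\log^2n)$. By bisection in $Z$, and by testing the $O(\log n)$ current numbers $l_J$ and $u_J$, we confine a zero to an interval on which $\psi$ is a polynomial. Hence one join costs $O(\log^3n)$, and all the joins for one range cost $O(\log^4n)$.

At the end, each dyadic part consists of at most two constant pieces and one unchanged piece, so the total error is found in $O(\log^3n)$ operations. Decreasing approximations are obtained by changing signs. Thus Step 2 costs $O(ks\log^4n)$ and Step 3 costs $O(n+k\log^4n)$, which proves the stated bound.
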